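\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathbf D}

\title[Group invariance by level sets]
{On Group Invariance in Topological Inference:\\ A Proof by Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The main theorem of Vishwanath, Fukumizu, Kuriki and Sriperumbudur gives a
Jacobian criterion for a group-generated family of densities to be
$\F$-equivalent, a property that makes its members indistinguishable by
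limiting Betti numbers. We give a short proof by comparing volumes of
superlevel sets. Sufficiency is proved as stated. Necessity is false as
printed, for one fixed generating function, and we give a smooth
counterexample. We prove that it holds when the generating function is allowed
to vary, and we give the exact criterion when it is fixed. The same method
handles their two other criteria for $\F$-equivalence.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that $X_1,\dots,X_n$ are independent draws from a density $f$ on a
$d$-dimensional space $\X$. Topological data analysis summarizes such a sample
by quantities like the Betti numbers of its \v{C}ech complex. At radius
$tn^{-1/d}$, and under integrability conditions on $f$, the $k$th Betti number
divided by $n$ converges to $\mathbb E\,\gamma_k(tf(X_1)^{1/d})$ for a universal
function $\gamma_k$ \citep{goel}. The limit therefore sees $f$ only through the
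law of $f(X_1)$.

\citet{vfks}, abbreviated VFKS below, call two densities
\emph{$\F$-equivalent} when this law is the same for both.
\citet{fh} study the converse, recovering the law from the limiting Euler
characteristic curve of a bounded density. For the question of which models
admit $\F$-equivalence, the central result is the Group Invariance theorem of
VFKS.\footnote{It is their Theorem~4.3, and Theorem~4.2 in the first arXiv
version. We use the later numbering throughout.}
It concerns a differentiable bijection $\Psi:\X\to\Y$, a group $\G$ of
isometries of $\Y$ with maximal invariant $T$, and a function $\phi\ge0$ for
which every $\phi\circ g\circ\Psi$ is a density. Its first part asserts that
\begin{equation}\label{eq:printed}
\{\phi\circ g\circ\Psi:g\in\G\}\text{ admits $\F$-equivalence}
\iff \det\D\Psi^{-1}=\zeta\circ T\text{ for some }\zeta .
\end{equation}
Its second part says that, for a product group, $T$ can be replaced by a
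composition of maximal invariants of the factors.

The only earlier argument that we know is theirs. It transforms a random
variable for each $g$, computes the new density by the chain rule, and then
applies the factorization theorem for invariant functions \citep{eaton}.
This leads us to ask:

\medskip
\emph{Can the criterion be obtained without computing any transformed density?}
\medskip

It can. $\F$-equivalence means that superlevel sets have equal volumes, and the
Jacobian condition means that the group, transported to $\X$, preserves volume.
This also exposes an error in \eqref{eq:printed}: a group may preserve the
volumes of the superlevel sets of one function without preserving all volumes.
The implication ``$\Rightarrow$'' is thus false as printed, and any proof must
amend it.

\subsection{Contributions}

\begin{enumerate}[label=(\Roman*)]
\item Theorem~\ref{thm:main} proves both parts of the Group Invariance theorem.
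Sufficiency holds with no added hypothesis. Necessity holds when
$\F$-equivalence is required for every $\phi$, after normalization. The proof
compares level sets in one direction and tests on uniform densities in the
other. No group element is differentiated, and the Jacobian identity is
obtained at every point, even if the derivative is discontinuous.

\item For one fixed $\phi$, the same theorem gives a necessary and sufficient
condition, and a class of $\phi$ for which the Jacobian condition is necessary.
Examples~\ref{ex:counter} and~\ref{ex:complete} show that an amendment is
needed. Example~\ref{ex:normal} proves the characterization of the normal law
that VFKS deduce from the false implication.

\item Their fiber bundle criterion follows from a one-line volume computation
(Theorem~\ref{thm:bundle}). Their moment criterion also needs an amendment,
and we prove a corrected form (Theorem~\ref{thm:score}).
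\end{enumerate}

Section~\ref{sec:background} collects the tools. The results and examples are
in Sections~\ref{sec:group} and~\ref{sec:general}, the proofs are in
Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} concludes. The whole
proof of the main theorem occupies Sections~\ref{pf:lemma} and~\ref{pf:main}.
It uses no result of VFKS.

\section{Background}\label{sec:background}

The spaces $\X$ and $\Y$ are open subsets of $\R^d$, or $d$-dimensional $C^1$
submanifolds of Euclidean spaces. Boundaries of volume zero are discarded. On
either space, $\lambda$ denotes volume, that is, $d$-dimensional Hausdorff
measure, which isometries preserve. We write $B(y,r)$ for an open ball of $\Y$
and $u_\#m$ for the image of a measure $m$ under a map $u$.

\subsection{$\F$-equivalence and Level Sets}

A family of densities \emph{admits $\F$-equivalence} if the law of $f(X)$,
where $X\sim f$, is the same for all members $f$. This is the classical notion
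of equimeasurability from the theory of rearrangements
\citep[Chapter~3]{liebloss}.

\begin{lemma}\label{lem:level}
On any measure space with measure $\lambda$, a family of probability densities
admits $\F$-equivalence if and only if, for each $t>0$, the number
$\lambda\{f>t\}$ is the same for all members $f$.
\end{lemma}

\subsection{Jacobians and Volume}

Let $\Psi:\X\to\Y$ be a differentiable bijection. Its inverse is taken to be
differentiable too, as \eqref{eq:printed} presupposes. Put
\[
J=|\det\D\Psi^{-1}|,\qquad \nu(A)=\lambda(\Psi^{-1}(A)).
\]
From calculus we need only the change of variables formula, in its integral
and pointwise forms: for every Borel set $A\subseteq\Y$ and every $y\in\Y$,
\begin{equation}\label{eq:cov}
\nu(A)=\int_AJ\,d\lambda,\qquad
J(y)=\lim_{r\downarrow0}\frac{\nu(B(y,r))}{\lambda(B(y,r))}.
\end{equation}
If $J$ is continuous, the second formula is immediate from the first. For
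injective maps that are merely differentiable on an open subset of $\R^d$,
they are Theorems~7.26 and~7.24 of \citet{rudin}. Both pass to manifolds
through charts. For the second, use charts whose differentials at $y$ and
$\Psi^{-1}(y)$ are isometries, so that nearby distances and volumes change by
factors $1+o(1)$.

\subsection{Maximal Invariants}

A \emph{maximal invariant} of a group action is a map whose nonempty fibers are
the orbits. Suppose that $\G=\G_1\times\dots\times\G_m$ acts on $\Y_0=\Y$.
Given surjections $T_i:\Y_{i-1}\to\Y_i$, write $S_0=\mathrm{id}$ and
$S_i=T_i\circ\dots\circ T_1$. We call $(T_1,\dots,T_m)$ a \emph{tower} if, for
each $i$, the rule
\[
g\cdot S_{i-1}(y)=S_{i-1}(gy),\qquad g\in\G_i,
\]
defines an action of $\G_i$ on $\Y_{i-1}$, and $T_i$ is a maximal invariant of
that action. These are the compatible sequences of maximal invariants used by
VFKS.

\section{$\F$-equivalence I: Group Actions}\label{sec:group}

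Let $\G$ be a group of isometries of $\Y$ with maximal invariant $T$. A Borel
function $\phi:\Y\to[0,\infty)$ is a \emph{profile} if
$c_g=\int_\X\phi\circ g\circ\Psi\,d\lambda$ is positive and finite for all
$g\in\G$. It generates the model
\[
\PP_\phi=\{f_g:g\in\G\},\qquad f_g=c_g^{-1}\,\phi\circ g\circ\Psi .
\]
The profile is \emph{normalized} if all $c_g$ equal $1$, as in
\eqref{eq:printed}. It is \emph{separating} if two locally finite Borel
measures on $\Y$ must coincide whenever they are finite and equal on all the
sets $g^{-1}\{\phi>t\}$, $g\in\G$, $t>0$.

\begin{theorem}[Group invariance]\label{thm:main}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item The following are equivalent:
  \begin{enumerate}[label=\textup{(\alph*)}]
  \item $J=\zeta\circ T$ for some function $\zeta$;
  \item $\nu$ is $\G$-invariant;
  \item $\PP_\phi$ admits $\F$-equivalence for every profile $\phi$.
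  \end{enumerate}
\item If $\G=\G_1\times\dots\times\G_m$, these conditions hold if and only if
$J=\zeta\circ T_m\circ\dots\circ T_1$ for some tower and some function $\zeta$.
\item For a fixed normalized profile $\phi$, the model $\PP_\phi$ admits
$\F$-equivalence if and only if
\begin{equation}\label{eq:fixed}
\nu(g^{-1}\{\phi>t\})=\nu\{\phi>t\}\qquad\text{for all }g\in\G,\ t>0 .
\end{equation}
If $\phi$ is also separating, this is equivalent to \textup{(a)}.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:main}.

\begin{remark}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If the signed determinant in \eqref{eq:printed} factors through a map,
so does $J$. Both sufficiency statements of VFKS are therefore included. On a
connected open set the two factorizations are equivalent, because the sign of
the determinant is the local degree of a homeomorphism and is constant.
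\item The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) use only that $\G$
preserves $\lambda$. They also cover the Weibull model of VFKS, Example~4.5,
whose maps $\operatorname{diag}(\theta,1/\theta)$ are not Euclidean isometries.
\item If $\Y=\R^d$ and $\G$ contains the translations, any profile that is a
strictly decreasing function of $\|y\|$ is separating. Indeed, its translated
superlevel sets include all balls, and these determine a locally finite Borel
measure on $\R^d$.
\end{enumerate}
\end{remark}

The first example shows that \eqref{eq:printed} fails even for an identifiable
model of smooth, positive, bounded densities.

\begin{example}[Necessity fails for a fixed profile]\label{ex:counter}
Take $\X=\Y=\R^2$, $g_\theta y=y-(\theta,0)$ for $\theta\in\R$, and $T(y)=y_2$.
Let $\phi$ be the standard normal density on $\R^2$, and set
\[
\Psi^{-1}(y)=\bigl(y_1+\tfrac12\sin y_1\sin y_2,\ y_2\bigr),
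\qquad J(y)=1+\tfrac12\cos y_1\sin y_2 .
\]
This is a diffeomorphism of $\R^2$, since the $y_1$-derivative of its first
coordinate is at least $\frac12$. Each nonempty set $g_\theta^{-1}\{\phi>t\}$
is a disc centered at $(\theta,0)$. As $J-1$ is odd in $y_2$,
\[
\nu(g_\theta^{-1}\{\phi>t\})=\lambda\{\phi>t\}.
\]
Integrating over $t$ shows that $\phi$ is normalized, and \eqref{eq:fixed}
then gives $\F$-equivalence. The densities are distinct, because the one
indexed by $\theta$ has its unique mode at $(\theta,0)$. Yet $J$ is not a
function of $T$, since $J(0,\pi/2)=\frac32$ and $J(\pi,\pi/2)=\frac12$. By
Theorem~\ref{thm:main}(ii), it does not factor through a tower either.
\end{example}

To locate the gap in the original argument, take $\phi$ normalized,
$X_g\sim f_g$ and $Y_g=g\Psi(X_g)$. VFKS study when the law of $Y_g$ is free of
$g$. That law is $\phi\cdot g_\#\nu$, so if $\phi>0$ almost everywhere, it is
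indeed free of $g$ exactly when (b), and hence (a), holds. But $\F$-equivalence
concerns only the law of $\phi(Y_g)$, which need not determine the law of
$Y_g$.

\begin{example}[Normalized profiles are too few]\label{ex:complete}
Condition (c) cannot be restricted to normalized profiles. Let
$\Psi:(0,1)\to\R$ be the standard normal quantile function and let $\G$ be the
translations. A normalized profile satisfies $\mathbb E\,\phi(\theta+\xi)=1$
for all $\theta$, where $\xi\sim\mathcal N(0,1)$. By uniqueness of two-sided
Laplace transforms, $\phi=1$ almost everywhere. So every normalized profile
gives $\F$-equivalence. However, $T$ is constant and $J$ is the normal density.
\end{example}

The conclusion of VFKS, Example~4.3, was derived from the false implication.
It is nevertheless true.

\begin{example}[The normal law]\label{ex:normal}
Let $d\ge2$, and let $\xi=(\xi_1,\dots,\xi_d)$ have i.i.d.\ coordinates with
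mean $0$, variance $1$ and quantile function $Q$. For unit vectors $\theta$,
put $f_\theta(x)=(\sum_i\theta_iQ(x_i))^2$ on $(0,1)^d$. Then
$\lambda\{f_\theta>t\}=\mathbb P((\theta\cdot\xi)^2>t)$. Hence the $f_\theta$
are densities, and they admit $\F$-equivalence exactly when the law of
$|\theta\cdot\xi|$ is free of $\theta$.

This holds if and only if $\xi_1\sim\mathcal N(0,1)$. Sufficiency is clear.
For necessity, let $\chi$ be the characteristic function of $\xi_1$. Comparing
$\mathbb E\cos(s\,\theta\cdot\xi)$ at $\theta=e_1$ and
$\theta=(e_1\pm e_2)/\sqrt2$ gives
\[
\operatorname{Re}\chi(s)=\operatorname{Re}\bigl[\chi(s/\sqrt2)^2\bigr]
=|\chi(s/\sqrt2)|^2 .
\]
The second equality makes $\chi$ real. The first is then the functional
equation of \citet{polya}, and iterating it gives
$\chi(s)=\chi(2^{-n/2}s)^{2^n}\to e^{-s^2/2}$.
\end{example}

\section{$\F$-equivalence II: Beyond Group Actions}\label{sec:general}

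Lemma~\ref{lem:level} also gives the two remaining criteria of VFKS. Nothing in
this section is needed for Theorem~\ref{thm:main}.

Let $\X$ be a fiber bundle whose base $\mathcal Z$ carries a $\sigma$-finite
measure $\mu$ and whose fiber $\mathcal W$ carries a finite measure $\rho$ of
mass $1/C$. Here $\lambda$ denotes the local product measure. Split the base
into countably many Borel pieces, each inside one trivializing chart. This
gives coordinates $x=(w,z)$ in which $\lambda=\rho\otimes\mu$, by the
definition of that measure.

\begin{theorem}[VFKS, Theorem 5.4]\label{thm:bundle}
Fix a probability density $q$ on $(\mathcal Z,\mu)$. Consider measurable maps
$(w,z)\mapsto\tau_w(z)\in\mathcal Z$ such that
$(\tau_w)_\#\mu=a_\tau(w)\,\mu$ for each $w$, where $C\int a_\tau\,d\rho=1$.
The functions $f_\tau(w,z)=Cq(\tau_w(z))$ are probability densities, and they
admit $\F$-equivalence.
\end{theorem}

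In VFKS, $\tau_w$ is a diffeomorphism with constant Jacobian, and $a_\tau(w)$
is the modular character of $\mu$ evaluated at $|\det\D\tau_w^{-1}|$. The
condition $C\int a_\tau\,d\rho=1$ is their Jacobian constraint.

\begin{theorem}[Corrected form of VFKS, Theorem 5.10]\label{thm:score}
Let $\Theta\subseteq\R^p$ be open and connected. Let
$\PP=\{f_\theta:\theta\in\Theta\}$ consist of densities lying in $L^k$ for all
finite $k\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\PP$ admits $\F$-equivalence, then
$\nabla_\theta\int f_\theta^{k+1}d\lambda=0$ on $\Theta$ for all integers
$k\ge0$. The converse holds if $\int e^{cf_\theta}f_\theta\,d\lambda<\infty$
for some $\theta$ and some $c>0$.
\item Suppose that, for almost every $x$, the map $\theta\mapsto f_\theta(x)$
is differentiable on $\Theta$ with $\|\nabla_\theta f_\theta(x)\|\le M(x)$,
where $M\in L^1$. Then $\PP$ admits $\F$-equivalence if and only if
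\[
\int h(f_\theta)\,\nabla_\theta f_\theta\,d\lambda=0
\]
for all $\theta$ and all bounded continuous $h$. If for each $\theta$ there is
$c>0$ with $\int e^{cf_\theta}\|\nabla_\theta f_\theta\|\,d\lambda<\infty$, one
may use the powers $h(z)=z^k$, $k=0,1,\dots$, instead.
\end{enumerate}
\end{theorem}

Both exponential conditions are automatic for bounded densities. VFKS state
the criteria with powers and assume neither these conditions nor
connectedness. Connectedness is needed to pass from zero derivatives to
constancy. The next example shows that the tail condition in (i) cannot simply
be deleted.

\begin{example}
Let $\ell$ be the standard lognormal density. The densities
$\ell_\theta(z)=\ell(z)(1+\theta\sin(2\pi\log z))$, $|\theta|<1$, are distinct
and all have $k$th moment $e^{k^2/2}$ for every integer $k$ \citep{heyde}. Let
$f_\theta$, on $(0,e^{1/2})$, be the inverse of the decreasing function
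$t\mapsto\int_t^\infty\ell_\theta(z)\,dz/z$. By \eqref{eq:bias} below,
$f_\theta$ is a density and $f_\theta(X_\theta)$ has density $\ell_\theta$.
Thus $\int f_\theta^{k+1}d\lambda=e^{k^2/2}$ for all $\theta$ and $k$, although
no two members are $\F$-equivalent.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:level}}\label{pf:lemma}

Let $m_f$ be the restriction of $f_\#\lambda$ to $(0,\infty)$. If $X\sim f$,
then $f(X)>0$ almost surely, and for Borel $A\subseteq(0,\infty)$,
\begin{equation}\label{eq:bias}
\mathbb P(f(X)\in A)=\int_{\{f\in A\}}f\,d\lambda=\int_Az\,m_f(dz).
\end{equation}
So $m_f$ and the law of $f(X)$ determine each other. In turn, $m_f$ is
determined by its finite tails $m_f((t,\infty))=\lambda\{f>t\}\le1/t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

By the definition of $\nu$,
\begin{equation}\label{eq:key}
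c_g=\int\phi\circ g\,d\nu,\qquad
\lambda\{f_g>t\}=\nu\bigl(g^{-1}\{\phi>c_gt\}\bigr).
\end{equation}

\emph{Part (i).} The fibers of $T$ are the orbits, so (a) says that
$J\circ g=J$ for all $g$.

(a)$\Rightarrow$(b). Both $J$ and $\lambda$ are invariant, hence so is
$\nu=J\lambda$.

(b)$\Rightarrow$(c). Both quantities in \eqref{eq:key} are free of $g$, and
Lemma~\ref{lem:level} applies.

(c)$\Rightarrow$(a). Let $\phi$ be the indicator of a ball $B(y,r)$ with
compact closure in $\Y$. The set $\Psi^{-1}(B(g^{-1}y,r))$ is nonempty, open
and relatively compact, so $\phi$ is a profile and $f_g$ is the uniform density
on this set. For $X_g\sim f_g$, the variable $f_g(X_g)$ is the constant
$1/\nu(B(g^{-1}y,r))$. Therefore (c) gives
\[
\nu(B(g^{-1}y,r))=\nu(B(y,r)).
\]
Divide by the common $\lambda$-volume of the two balls and let $r\downarrow0$.
By \eqref{eq:cov}, $J(g^{-1}y)=J(y)$.

\smallskip
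\emph{Part (ii).} This is the classical reduction by invariance in stages
\citep[Section~6.2]{lr}. Put $\HH_i=\G_1\cdots\G_i$, with $\HH_0$ trivial. In
any tower the fibers of $S_i$ are the $\HH_i$-orbits. This is clear for $i=0$,
and inductively
\[
S_i(y')=S_i(y)\iff S_{i-1}(y')\in S_{i-1}(\G_iy)
\iff y'\in\HH_{i-1}\G_iy=\HH_iy .
\]
Thus $S_m$ and $T$ have the same fibers, and $J$ factors through one exactly
when it factors through the other. Towers exist: $\G_i$ commutes with
$\HH_{i-1}$, so it acts on $\Y_{i-1}=\Y/\HH_{i-1}$, and we can take $T_i$ to be
the quotient map onto $\Y/\HH_i$.

\smallskip
\emph{Part (iii).} The criterion \eqref{eq:fixed} is Lemma~\ref{lem:level}
applied to \eqref{eq:key} with $c_g=1$. It follows from (b). Conversely,
\eqref{eq:fixed} implies that, for each $h\in\G$, the locally finite measures
$\nu$ and $h_\#\nu$ give every set $g^{-1}\{\phi>t\}$ the same mass
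$\nu\{\phi>t\}\le1/t$. If $\phi$ is separating, they coincide, which is (b).
\qed

\subsection{Proof of Theorem~\ref{thm:bundle}}

By Tonelli's theorem,
\[
\lambda\{f_\tau>t\}=\int\mu\bigl(\tau_w^{-1}\{Cq>t\}\bigr)\,\rho(dw)
=\mu\{Cq>t\}\int a_\tau\,d\rho=C^{-1}\mu\{Cq>t\}.
\]
The right side has integral $1$ over $t>0$, so $f_\tau$ is a density. It is
also free of $\tau$, so Lemma~\ref{lem:level} applies. \qed

\subsection{Proof of Theorem~\ref{thm:score}}

We use a standard fact: a finite signed measure $\sigma$ on $[0,\infty)$ is
zero if all its moments vanish and $\int e^{cz}\,d|\sigma|<\infty$ for some
$c>0$. Indeed, $s\mapsto\int e^{sz}\,d\sigma$ is holomorphic on
$\operatorname{Re}s<c$ and has zero Taylor series at $0$, so the Fourier
transform of $\sigma$ vanishes.

\emph{Part (i).} The integral $\int f_\theta^{k+1}d\lambda$ is the $k$th moment
of $Z_\theta=f_\theta(X_\theta)$, where $X_\theta\sim f_\theta$. This proves the
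first claim. Conversely, vanishing gradients make these moments constant on
the connected set $\Theta$. Summing the exponential series shows that
$\mathbb Ee^{cZ_\theta}$ is constant, hence finite for every $\theta$. Now apply
the fact above to the difference of two of the laws.

\emph{Part (ii).} For bounded continuous $h$, put $H(z)=\int_0^zh(t)\,dt$ and
\[
I_h(\theta)=\int H(f_\theta)\,d\lambda
=\int_0^\infty h(t)\,\lambda\{f_\theta>t\}\,dt .
\]
The function $t\mapsto\lambda\{f_\theta>t\}$ is integrable and right-continuous,
so these integrals determine it. By Lemma~\ref{lem:level}, $\F$-equivalence
holds exactly when every $I_h$ is constant. Dominated convergence gives
$\nabla I_h=\int h(f_\theta)\nabla_\theta f_\theta\,d\lambda$, which proves the
first claim. The resulting condition says that all the signed measures
$(f_\theta)_\#(\partial_{\theta_i}f_\theta\cdot\lambda)$ are zero. Under the
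exponential bound, this is equivalent to the vanishing of their moments. \qed

\section{Discussion}\label{sec:discussion}

The Jacobian condition of VFKS says that the maps $\Psi^{-1}\circ g\circ\Psi$
preserve the volume of every Borel set. A single model admits $\F$-equivalence
as soon as they preserve the volumes of the superlevel sets of one density.
The first property implies the second, and balls suffice to detect it. The two
are different for a general fixed profile, as Example~\ref{ex:counter} shows.

Every construction of indistinguishable models that relies on the sufficiency
of the Jacobian condition remains valid. To show that a particular model does
\emph{not} admit $\F$-equivalence, one should check \eqref{eq:fixed}, or first
verify that its profile is separating.

\begin{thebibliography}{99}

\bibitem[Eaton(1989)]{eaton}
M.~L. Eaton. \emph{Group Invariance Applications in Statistics}. Institute of
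Mathematical Statistics, 1989.

\bibitem[Fleckenstein and Hellmer(2024)]{fh}
T.~Fleckenstein and N.~Hellmer. When do two distributions yield the same
expected Euler characteristic curve in the thermodynamic limit?
arXiv:2401.04580, 2024.

\bibitem[Goel et~al.(2019)]{goel}
A.~Goel, K.~D. Trinh and K.~Tsunoda. Strong law of large numbers for Betti
numbers in the thermodynamic regime. \emph{J. Stat. Phys.}, 174:865--892, 2019.

\bibitem[Heyde(1963)]{heyde}
C.~C. Heyde. On a property of the lognormal distribution.
\emph{J. Roy. Statist. Soc. Ser. B}, 25:392--393, 1963.

\bibitem[Lehmann and Romano(2005)]{lr}
E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}, third
edition. Springer, 2005.

\bibitem[Lieb and Loss(2001)]{liebloss}
E.~H. Lieb and M.~Loss. \emph{Analysis}, second edition. American Mathematical
Society, 2001.

\bibitem[P\'olya(1923)]{polya}
G.~P\'olya. Herleitung des Gau{\ss}schen Fehlergesetzes aus einer
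Funktionalgleichung. \emph{Math. Z.}, 18:96--108, 1923.

\bibitem[Rudin(1987)]{rudin}
W.~Rudin. \emph{Real and Complex Analysis}, third edition. McGraw--Hill, 1987.

\bibitem[Vishwanath et~al.(2024)]{vfks}
S.~Vishwanath, K.~Fukumizu, S.~Kuriki and B.~K. Sriperumbudur. On the limits of
topological data analysis for statistical inference. \emph{Foundations of Data
Science}, 2024. doi:10.3934/fods.2024035; arXiv:2001.00220.

\end{thebibliography}

\end{document}
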